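# Duality Mappings of Polynomial Barriers and Analytic Characterizations of Homogeneous and Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the duality mapping $x\mapsto\nabla p(x)/p(x)$ of a barrier $-\ln p$, where $p$ is a real form. We prove that a pointed, closed convex cone with nonempty interior is homogeneous if and only if it is the hyperbolicity cone of a form whose duality mapping is one-to-one on its entire complex domain. We then prove that a self-dual cone is symmetric if and only if some real form vanishing on its boundary has a birational duality mapping; here no hyperbolicity is assumed. In particular, a self-dual cone is symmetric if it has a barrier $-c\ln p$ whose duality mapping is an involution. These results answer the counterparts, for polynomial barriers, of two questions that Truong and Tunçel raised for the universal barrier.

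**Keywords:** homogeneous cones, symmetric cones, hyperbolic barriers, duality mapping, Siegel domains, homaloidal polynomials

**AMS Subject Classification:** 90C25, 90C51, 52A20, 14E05, 17C20

## 1 Introduction

Interior-point methods handle a convex cone through a barrier $F$, and they pass from the primal to the dual by the *duality mapping* $x\mapsto -F'(x)$. On a symmetric cone this mapping can be taken to be inversion in a Jordan algebra, a fact behind the algorithms of Nesterov and Todd [15]. On the larger class of homogeneous cones, the mapping and its inverse remain explicit, thanks to the constructions of Vinberg [22] and Rothaus [17]. Both classes are defined by a transitive group of automorphisms. It is natural to ask whether the duality mapping can detect this group.

For the universal barrier, homogeneity implies the identity $(x^*)^*=x$ (see [8]). Tunçel and Xu [21] showed that the identity fails in general, and Truong and Tunçel [20] showed that it fails on certain self-dual cones. The latter authors raised two questions. Can the identity, perhaps together with other properties, give an analytic characterization of homogeneous cones? Does it force a self-dual cone to be symmetric?

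We obtain such characterizations with barriers $-\ln p$ in place of the universal barrier, and with invertibility of the duality mapping in place of the identity.

- A cone is homogeneous iff it has a hyperbolic barrier $-\ln p$ whose duality mapping is one-to-one on the set of complex points with $p\ne0$ (Theorem 4.1).
- A self-dual cone is symmetric iff some real form vanishing on its boundary has a birational duality mapping (Theorem 5.1).

We do not settle the questions for the universal barrier itself.

The closest earlier results detect symmetric cones. Kai [12] and Walsh [23] characterize them by order-reversing maps. Wei [24, Section 11], working on a question of Etingof, Kazhdan and Polishchuk [7], considers irreducible hyperbolic forms $p$ with pointed cones. He proves that $p$ is a Jordan determinant if its multiplicative Legendre transform is a polynomial, or if $\det p''$ has no irreducible factor other than $p$. For irreducible $p$, the latter hypothesis is weaker than that of Theorem 4.1. That theorem allows arbitrary reducible forms and reaches all homogeneous cones, while Theorem 5.1 needs neither of Wei's hypotheses. Forms with birational gradient are called *homaloidal* [5]. They also govern Gaussian linear concentration models with a rational maximum likelihood estimator [1].

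The next section collects notation and background. In Section 3, we study the faces of the cone of a homaloidal hyperbolic form. We show that the cone contains a point of rank one whenever the form is square-free. In Section 4, we enlarge the ray of such a point to a face over which the cone is a Siegel cone, and we deduce homogeneity. This step is modelled on chains of modular flats [19] and on elimination in chordal graphs. Section 5 treats self-dual cones. One auxiliary result is proved in the Appendix.

## 2 Notation and Background

Let $V$ be a Euclidean space of dimension $n$, with complexification $V_{\mathbb C}$. Throughout, $K\subset V$ is a pointed, closed convex cone with nonempty interior, and $K^*$ is its dual. $K$ is *homogeneous* if its linear automorphisms act transitively on $\operatorname{int}K$. It is *self-dual* if $K=K^*$ for some inner product, and *symmetric* if it has both properties. We write $\operatorname{ri}$ for the relative interior.

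A *form* is a nonzero real homogeneous polynomial. For a form $p$, put
$$G_p:=\nabla p/p,\qquad \Omega(p):=\{x\in V_{\mathbb C}:\ p(x)\neq0,\ \det G_p'(x)\ne0\}.$$

**Definition 2.1** *The form $p$ is* homaloidal *if $G_p$ is birational. It is* univalent *if $G_p$ is one-to-one on $\{x\in V_{\mathbb C}:p(x)\ne0\}$.*

Neither property depends on the inner product. Since $G_p$ is open on $\Omega(p)$, the form $p$ is homaloidal iff $\Omega(p)\neq\emptyset$ and $G_p$ is one-to-one there. Injective holomorphic maps between spaces of equal dimension have nonzero Jacobian. So $p$ is univalent iff it is homaloidal and $\Omega(p)=\{p\ne0\}$.

**Remark 2.1** *Suppose $\Omega(p)\neq\emptyset$ and birational maps $G_k$ converge to $G_p$ locally uniformly on a nonempty Zariski open set. Then $p$ is homaloidal.* Otherwise, an open set of points would have two preimages under $G_k$ for large $k$.

The form $p$ is *hyperbolic* in direction $e$ if $p(e)>0$ and $s\mapsto p(x+se)$ has only real roots for every $x\in V$. Its *hyperbolicity cone* $\Lambda(p)$ is the closure of the component of $\{x\in V:p(x)\neq0\}$ containing $e$. If $\Lambda(p)=K$, we call $p$ a *hyperbolic form for $K$* and $-\ln p$ a *hyperbolic barrier*.

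The *localization* $p_x$ is the lowest nonzero homogeneous part of $h\mapsto p(x+h)$. Its degree is the *multiplicity* of $x$, and $\operatorname{rank}x:=\deg p-\deg p_x$.

**Proposition 2.1** ([2, 9, 10, 16, 18])

(a) *Up to sign, $p$ is hyperbolic with $\Lambda(p)\supseteq K$ iff it has no zeros in $V+i\operatorname{int}K$.*

*Now let $p$ be hyperbolic in direction $e$.*

(b) *The lineality space of $\Lambda(p)$ consists of the directions along which $p$ is constant, and $G_p(e)\in\operatorname{ri}\Lambda(p)^*$. If $\Lambda(p)=K$, then $-\ln p$ has positive definite Hessian on $\operatorname{int}K$ and $G_p(\operatorname{int}K)=\operatorname{int}K^*$.*

(c) *For $x\in V$, the form $\pm p_x$ is hyperbolic and $\Lambda(p_x)\supseteq\Lambda(p)$. For $x\in\Lambda(p)$, the cone $\Lambda(p_x)$ is the tangent cone of $\Lambda(p)$ at $x$.*

(d) *For $a\in\operatorname{int}\Lambda(p)$, the polynomial $s\mapsto p(a+sx)$ has degree $\operatorname{rank}x$. The rank is constant on the relative interior of each face $P$. This value, $\operatorname{rank}P$, increases strictly with $P$.*

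**Proposition 2.2** (Helton and Vinnikov [11]; see [13]) *A ternary form hyperbolic in direction $e$ is a positive multiple of the determinant of a real symmetric linear pencil that equals $I$ at $e$.*

**Proposition 2.3** (Lourenço, Roshchina and Saunderson [14]) *If $S$ is a face of a hyperbolicity cone $C$, then $C^*+S^\perp$ is closed.*

**Proposition 2.4** (Dimca and Papadima [4]) *For generic $y$, the degree of $G_p$ is $(-1)^{n-1}$ times the Euler characteristic of $\{x\in V_{\mathbb C}:\langle x,y\rangle=1,\ p(x)\neq0\}$. In particular, whether $p$ is homaloidal depends only on its square-free part.*

The next fact is proved in the Appendix.

**Proposition 2.5** *Suppose a homaloidal form vanishes on $\partial K$. Then the square-free form defining the Zariski closure of $\partial K^*$ is, up to sign, a hyperbolic form for $K^*$.*

Finally, a real rational function with nonnegative imaginary part on the upper half-plane can be written as
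$$\alpha s+\beta-\sum_j\frac{\rho_j}{s-s_j},\qquad \alpha,\rho_j\ge0,\quad \beta,s_j\in\mathbb R. \tag{1}$$

## 3 Homaloidal Hyperbolic Forms and the Geometry of Their Cones

In this section, $p$ is a hyperbolic form of degree $d$ for $K$, and $e\in\operatorname{int}K$.

### 3.1 Faces and quotients

Let $P$ be a face with $\{0\}\ne P\ne K$. Put $V_0:=\operatorname{span}P$ and $m:=d-\operatorname{rank}P$. The tangent cone $\operatorname{cl}(K+V_0)$ has lineality space $T:=(K^*\cap P^\perp)^\perp$. Choose a decomposition
$$V=V_0\oplus W\oplus V_1\quad\text{with}\quad V_0\oplus W=T.$$
We write points as $(x,u,z)$ and put $\pi(x,u,z):=z$. The tangent cone equals $T\oplus (K/P)$ for a pointed cone $K/P\subset V_1$. Until Section 5, we choose inner products so that our decompositions are orthogonal.

**Lemma 3.1**

(a) *The limit $\tilde p(x,u,z):=\lim_{\varepsilon\to0}\varepsilon^{-2m}p(x,\varepsilon u,\varepsilon^2z)$ exists and is even in $u$.*

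(b) *There are hyperbolic forms $p^P$ for $P$ and $p_P$ for $K/P$ such that $\tilde p(x,0,z)=p^P(x)p_P(z)$. For $x\in\operatorname{ri}P$, we have $p_x=p^P(x)\,p_P\circ\pi$.*

(c) *The Hessian of $-\ln\tilde p$ at $(x,0,z)$ is block diagonal. It is positive definite for $x\in\operatorname{ri}P$ and $z\in\operatorname{int}(K/P)$.*

(d) *For $a\in\operatorname{ri}P$ and $b\in K$,*
$$\operatorname{rank}(a+b)=\operatorname{rank}a+\operatorname{rank}_{p_P}(\pi b)\le\operatorname{rank}a+\operatorname{rank}b .$$
*Points of $P$ have the same rank for $p^P$ as for $p$.*

**Proof.** Fix $x\in\operatorname{ri}P$, $z\in\operatorname{int}(K/P)$ and $u\in W$. Then $(x,0,sz)\in\operatorname{int}K$ for small $s>0$. By Proposition 2.2, up to a positive factor,
$$p(\alpha x,\beta u,\gamma z)=\det(\alpha A+\beta B+\gamma C),$$
where $A=\operatorname{diag}(A_{11},0)$, $A_{11}\succ0$, the second block has size $m$, and $C_{22}\succ0$. Since $p_x$ is constant along $W$, the form $\det(\beta B_{22}+\gamma C_{22})$ does not depend on $\beta$. Hence $B_{22}=0$. Taking a Schur complement gives
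$$\varepsilon^{-2m}p(x,\varepsilon\beta u,\varepsilon^2z)\longrightarrow\det A_{11}\,\det\left(C_{22}-\beta^2B_{21}A_{11}^{-1}B_{12}\right). \tag{2}$$
This holds on an open set of points. So every monomial of $p$ satisfies $\deg_u+2\deg_z\ge2m$, and (a) follows.

If $B_{12}=0$, then $(x,\pm\beta u,0)\in K$ for small $\beta$. These points lie in the face $P$, so $u=0$. Thus (2) shows that the $W$-block of the Hessian in (c) is positive definite.

Put $h(x,z):=\tilde p(x,0,z)$, so that $h(x,z)=p_x(z)$ for $x\in\operatorname{ri}P$. As a limit of hyperbolic forms, $h$ is hyperbolic in every direction from $\operatorname{ri}P\times\operatorname{int}(K/P)$. Fix $x_0\in\operatorname{ri}P$ and $x\in V_0+i\operatorname{ri}P$, and let
$$\varphi(z):=\langle\nabla_xh(x,z),x_0\rangle/h(x,z).$$
For $z\in V_1+i\operatorname{int}(K/P)$, the roots of $\tau\mapsto h(x+\tau x_0,z)$ lie in the lower half-plane, so $\operatorname{Im}\varphi(z)\le0$. Also, $\varphi$ is homogeneous of degree zero. Hence, for real $z$ and $z_0\in\operatorname{int}(K/P)$, the rational function $s\mapsto\varphi(z+sz_0)$ has nonpositive imaginary part on both half-planes. It is therefore constant, with value $\varphi(z_0)$.

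Thus $\nabla_x\ln h$ is independent of $z$, and $h=p^P(x)p_P(z)$. Proposition 2.1(c) gives $\Lambda(p_P)=K/P$. The form $p^P$ vanishes on the relative boundary of $P$, where the multiplicity exceeds $m$. So $\Lambda(p^P)=P$. This proves (b), and (c) follows.

For (d), write $p(\alpha a+\beta b+\gamma e)=\det(\alpha A+\beta B+\gamma I)$, up to a factor, with $A$ as above and $B\succeq0$. Then $\operatorname{rank}(A+B)=\operatorname{rank}A+\operatorname{rank}B_{22}$, which gives the displayed relations. If $b\in P$, then $B_{22}=0$, and so $B_{12}=0$. In that case $p^P(a+\beta b)$ is proportional to $\det(A_{11}+\beta B_{11})$, which has degree $\operatorname{rank}B$. □

**Lemma 3.2** *Let $p$ be homaloidal.*

(a) *The forms $\tilde p$, $p^P$ and $p_P$ are homaloidal. They are univalent if $p$ is.*

(b) *We have $\pi(K)=K/P$. The map $S\mapsto K\cap\pi^{-1}(S)$ is a bijection from the faces of $K/P$ to the faces of $K$ containing $P$. It increases ranks by $\operatorname{rank}P$.*

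**Proof.** The form $\tilde p$ is homaloidal by Remark 2.1 and Lemma 3.1(c). For generic $(x,z)$, the point $(x,0,z)$ lies in $\Omega(\tilde p)$ and is mapped to $(G_{p^P}(x),0,G_{p_P}(z))$. So $p^P$ and $p_P$ are homaloidal. If $p$ is univalent, Hurwitz's theorem shows that the Hessian of $\ln\tilde p$ is nonsingular wherever $\tilde p\neq0$. The same then holds for its diagonal blocks at $(x,0,z)$. This proves (a).

By Propositions 2.5 and 2.3, the cone $K+T$ is closed. So it is the tangent cone, and $\pi(K)=K/P$. The map in (b) is therefore injective, and Lemma 3.1(d) gives the statement on ranks. Let $H\supseteq P$ be a face and $b\in\operatorname{ri}H$. Let $S$ be the smallest face containing $\pi b$. Then $K\cap\pi^{-1}(S)$ contains $H$ and has the same rank, so it equals $H$. □

### 3.2 Points of rank one

**Lemma 3.3** *Let $p$ be homaloidal, let $q$ be a factor of $p$, and let $0\ne x\in V$. Then $\Lambda(q_x)^*\subseteq\partial K^*$.*

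**Proof.** Since $\Lambda(q_x)^*\subseteq\Lambda(p_x)^*\subseteq K^*$, it suffices to show that $y:=G_{p_x}(e)$ is not in $\operatorname{int}K^*$. Suppose it is. As $\varepsilon G_p(x+\varepsilon e)\to y$, for small $\varepsilon>0$ the real points near $x+\varepsilon e$ are mapped into $\operatorname{int}K^*=G_p(\operatorname{int}K)$. Those that belong to $\Omega(p)$ must lie in $K$, so $x\in K$. The same argument gives $-x\in K$, a contradiction. □

**Lemma 3.4** *Let $p$ be homaloidal, and suppose that a point $r$ of multiplicity one spans an extreme ray of $K$. Then every nonzero proper face of $K$ is a ray, and $K$ contains a point of rank one.*

**Proof.** Let $q$ be the irreducible factor of $p$ vanishing at $r$. If $n=2$, then $q$ is linear and the first assertion is clear.

Let $n\ge3$, and apply Lemma 3.1 to $P=\mathbb R_+r$. Here $T=\nabla q(r)^\perp$, and $q''(r)$ is definite on $W$. Since $q''(r)r=(\deg q-1)\nabla q(r)$, we get $\det q''(r)\ne0$. Hence $q$ does not divide $\det q''$.

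Let $x\ne0$ be any real zero of $q$ with $\det q''(x)\ne0$. Then $\nabla q$ maps a neighborhood of $x$ in $\{q=0\}$ onto a smooth real hypersurface $\Sigma$, whose normal at $\nabla q(x)$ is $x$. By Lemma 3.3, one of $\pm\Sigma$ lies in $\partial K^*$. A hyperplane supporting $K^*$ at $\pm\nabla q(x)$ must be tangent to it. Therefore $x\in\pm K$.

A generic line parallel to $e$ contains $\deg q$ such zeros, but it meets each of $\partial K$ and $-\partial K$ only once. So $q$ is a nondegenerate quadratic form whose real zeros lie in $\pm K$. That is, $K$ is the second order cone $\Lambda(q)$.

In both cases, put $f:=p/q$. Since $f(r)\neq0$, we have $\Lambda(f)\ne K$. Suppose $\Lambda(f)$ is pointed. Then the boundary of $\Lambda(f)^*$ is the union of the cones $\Lambda(f_x)^*$ over $0\ne x\in\partial\Lambda(f)$. It lies in $\partial K^*$ by Lemma 3.3. This forces $\Lambda(f)^*=K^*$, a contradiction.

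So $f_x=f$ for some $x\ne0$, and Lemma 3.3 shows that $\Lambda(f)^*$ is contained in a boundary ray of $K^*$. Hence $f$ is a multiple of $\langle\ell,\cdot\rangle^b$ with $b\geq0$ and $0\ne\ell\in\partial K^*$. A nonzero point of $K\cap\ell^\perp$ has rank one. □

**Theorem 3.1** *Let $p$ be a homaloidal hyperbolic form for $K$. Suppose some point of $K$ has multiplicity one, as is the case when $p$ is square-free. Then $K$ contains a point of rank one.*

**Proof.** We use induction on $n$. Let $H$ be the smallest face containing a point of multiplicity one. If $H=\{0\}$, then $p$ is linear. If $H$ is a ray, Lemma 3.4 applies.

Otherwise, choose a maximal proper face $P$ of $H$. By Lemma 3.2(b), $\pi(H)$ is an extreme ray of $K/P$, and it has multiplicity one for the homaloidal form $p_P$. By Lemma 3.4, $K/P$ has a point of rank one. This point spans an extreme ray, which corresponds to a proper face $H'\supset P$ of $K$ with $\operatorname{rank}H'=\operatorname{rank}P+1$.

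The points of $\operatorname{ri}P$ now have multiplicity one for the homaloidal form $p^{H'}$. By induction and Lemma 3.1(d), $H'$ contains a point of rank one for $p$. □

### 3.3 Splitting faces

**Definition 3.1** *A face $P$ with $\{0\}\neq P\neq K$* splits *$p$ if, for all $a$ in some nonempty open subset of $V$, the affine space $a+\operatorname{span}P$ contains a point of multiplicity at least $\operatorname{rank}P$.*

For example, let $n\ge2$ and let $r\in K$ have rank one for the square-free part of $p$. Exactly one irreducible factor varies along $r$, and it is affine in that direction. Its exponent in $p$ is $\operatorname{rank}r$. So $\mathbb R_+r$ splits $p$.

**Lemma 3.5** *Suppose $P$ splits $p$. Then*
$$p(x,u,z)=p_P(z)\,p^P\big(x-\Psi(u,z)\big),\qquad\Psi=\Psi_0+\Psi_1+\Psi_2, \tag{3}$$
*where $p_P\Psi$ is polynomial, and $\Psi_j$ is homogeneous of degree $j$ in $u$ and of degree $1-j$ in $z$. Moreover:*

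(a) *For $z\in\operatorname{int}(K/P)$, we have $(x,u,z)\in K$ iff $x-\Psi(u,z)\in P$. Also, $\Psi_2(u,z)\in P\setminus\{0\}$ for $u\ne0$.*

(b) *If $p$ is univalent, the quadratic form $u\mapsto\langle G_{p^P}(x),\Psi_2(u,z)\rangle$ is nondegenerate for all complex $x,z$ with $p^P(x)p_P(z)\neq0$.*

**Proof.** As a polynomial in $x$, the form $p$ has degree $d-m$ and leading part $p_P(z)p^P(x)$. If it vanishes to order $d-m$ at a point $\Psi$, it is the translate of its leading part by $\Psi$. This gives (3) for $(u,z)$ in an open set.

The part of degree $d-m-1$ in $x$ is then $-p_P(z)\langle\nabla p^P(x),\Psi\rangle$. The partial derivatives of $p^P$ are linearly independent, so the components of $p_P\Psi$ are homogeneous polynomials of degree $m+1$ in $(u,z)$. Their monomials satisfy $\deg_u+2\deg_z\ge2m$, and hence $\deg_u\le2$. Now (3) holds identically.

For $z\in\operatorname{int}(K/P)$, the fiber of $\operatorname{int}K$ over $(u,z)$ is a component of $\{x:p(x,u,z)\ne0\}$ that is stable under adding $P$. So it is $\Psi+\operatorname{ri}P$. Next, $\tilde p=p_P(z)p^P(x-\Psi_2)$. Thus the quadratic form in (b) is half the $W$-block of the Hessian of $-\ln\tilde p$ at $(x,0,z)$. The remaining claims follow from Lemmas 3.1(c) and 3.2(a). □

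## 4 Duality Mapping and Homogeneity

**Theorem 4.1** *$K$ is homogeneous iff there is a univalent hyperbolic form for $K$.*

### 4.1 From homogeneity to univalence

Let $K_0\subset V_0$ be a pointed, closed convex cone with nonempty interior. Let $B:W\times W\to V_0$ be symmetric and bilinear, with $B(u,u)\in K_0\setminus\{0\}$ for $u\ne0$. The *Siegel cone* is
$$SC(K_0,B):=\operatorname{cl}\{(x,u,t):t>0,\ x-B(u,u)/t\in K_0\}.$$
Define the symmetric pencil $U$ by $\langle U(y)u,u\rangle=\langle y,B(u,u)\rangle$. The Siegel cone has the automorphisms
$$h_s(x,u,t):=(x,su,s^2t),\qquad T_v(x,u,t):=(x+2B(u,v)+tB(v,v),\,u+tv,\,t).$$
If $g\in\operatorname{Aut}(K_0)$ and $gB(u,u)=B(\bar gu,\bar gu)$ for a linear map $\bar g$, then $(x,u,t)\mapsto(gx,\bar gu,t)$ is another automorphism. We call it a *lift* of $g$.

By Vinberg's theory [22] (see also [17]), every homogeneous cone is isomorphic to the last member of a sequence $K_1=\mathbb R_+$, $K_{j+1}=SC(K_j,B_j)$. The triangular group $H_{j+1}$ of $K_{j+1}$ is generated by the maps $h_s$, the maps $T_v$, and lifts of all elements of $H_j$. Here $H_1$ consists of the positive scalars.

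**Proof of necessity in Theorem 4.1.** We construct a homaloidal hyperbolic form $p_j$ for $K_j$ with two properties: $H_j$ preserves $p_j$ up to scalars, and the Zariski closure of $H_j$ is transitive on the complex points with $p_j\neq0$. Put $p_1(t):=t$ and
$$p_{j+1}(x,u,t):=t^kp_j(x'),\qquad x':=x-B_j(u,u)/t,\quad k:=\deg p_j+1. \tag{4}$$
This is a form divisible by $t$. It is positive on $\operatorname{int}K_{j+1}$ and vanishes on the boundary.

Let $e\in\operatorname{int}K_j$ and $\operatorname{Im}s>0$. For real $(x,u,t)$, the imaginary part of $x+se-B_j(u,u)/(t+s)$ lies in $\operatorname{int}K_j$. So $p_{j+1}$ is hyperbolic. Its duality mapping is
$$(x,u,t)\mapsto\left(y,\ -\frac{2U(y)u}{t},\ \frac kt+\frac{\langle U(y)u,u\rangle}{t^2}\right),\qquad y=G_{p_j}(x').$$
From the image we recover $x'$, $u/t$ and $t$ rationally, so $p_{j+1}$ is homaloidal.

The group $H_{j+1}$ clearly preserves $p_{j+1}$ up to scalars. The maps $T_v$ and $h_s$ with complex parameters carry any point with $p_{j+1}\ne0$ to a point $(x',0,1)$ with $p_j(x')\ne0$. Transitivity follows by induction.

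Finally, $\Omega(p_j)$ is nonempty and invariant, so it equals $\{p_j\ne0\}$. □

### 4.2 From univalence to homogeneity

**Lemma 4.1** *Let $p$ be a univalent hyperbolic form for $K$. If $P$ splits $p$ and $\dim(K/P)\ge2$, then some strictly larger face splits $p$.*

**Proof.** By Lemma 3.2, Proposition 2.4 and Theorem 3.1, some $r\in K/P$ has rank one for the square-free part of $p_P$. Let $k$ be its rank for $p_P$. Then $P':=K\cap\pi^{-1}(\mathbb R_+r)$ is a proper face of rank $d-m+k$. We show that $P'$ splits $p$. Since $\pi(K)=K/P$, we may choose $V_1$ so that $(0,0,r)\in K$.

Let $a\in\operatorname{int}K$, and let $z$ be the point where the line $\pi a+\mathbb Rr$ meets the boundary of $K/P$. Then $p_P(z+sr)=cs^k$ with $c\neq0$. So $\Psi(u,z+sr)$ is a Laurent polynomial in $s$.

*Step 1: the shape of $\Psi$.* Let $x_0\in\operatorname{ri}P$ and $y:=G_{p^P}(x_0)$. Both $(x_0,0,0)$ and $(0,0,r)$ lie in $K$. By Proposition 2.1(a) and Hurwitz's theorem, for real $u$ the nonzero polynomial $p(\tau x_0,u,z+sr)$ has no zeros with $\operatorname{Im}\tau>0$ and $\operatorname{Im}s>0$. By (3), its roots $\tau$ sum to $\langle y,\Psi(u,z+sr)\rangle$. This sum therefore has nonpositive imaginary part when $\operatorname{Im}s>0$.

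The vectors $y$ fill the interior of the dual of $P$. Hence (1) gives
$$\Psi(u,z+sr)=-sA(u)+D(u)+C(u)/s,\qquad A(u),C(u)\in P,$$
where $A,D,C$ have degree at most two in $u$. Their quadratic parts satisfy $-sA_2+D_2+C_2/s\in P$ for $s>0$, by Lemma 3.5(a). So $A_2=0$, and $D_2$ and $C_2$ take values in $P$. The affine map $A$ takes values in a pointed cone, so it is constant.

Fix one such $y$. The positive semidefinite forms $\langle y,D_2\rangle$ and $\langle y,C_2\rangle$ have a positive definite sum, so they can be diagonalized simultaneously. By Lemma 3.5(b), $\langle y,D_2+C_2/s\rangle$ is nondegenerate for every $s\ne0$. So no diagonal position is positive for both forms, and
$$W=W_D\oplus W_C,\qquad W_D:=\{u:D_2(u)=0\},\quad W_C:=\{u:C_2(u)=0\}.$$

*Step 2: removing the pole.* Some point $(x,u_0,z)$ lies in $K$, because $\pi(K)=K/P$. Then $x-\Psi(u_0,z+sr)\in P$ for $s>0$, and letting $s\to0$ gives $C(u_0)=0$. The nonnegative quadratic polynomial $\langle y,C\rangle$ is thus minimized at $u_0$. Hence $C$ vanishes on $u_0+W_C$.

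For $w\in W_D$, the points $s^{-1}\big(\Psi(sw,z+sr),\,sw,\,z+sr\big)\in K$ converge as $s\to\infty$. The limit has the form $(x,w,r)$ and lies in $P'$. So $\operatorname{span}P'$ contains $W_D$, as well as $V_0$ and $(0,0,r)$. It follows that $a+\operatorname{span}P'$ contains a point
$$\xi=(D(u),u,z)\quad\text{with}\quad C(u)=0.$$

*Step 3: the multiplicity of $\xi$.* By (3),
$$p\big(\xi+(x,0,sr)\big)=cs^kp^P(x+sA),$$
which is homogeneous of degree $d-m+k$ in $(x,s)$. For $x\in\operatorname{ri}P$, the point $b:=\xi+(x,0,r)$ lies in $\operatorname{int}K$, and $p(b+t\xi)=(1+t)^{m-k}p(b)$. So $\xi$ has rank $m-k$, and its multiplicity is $d-m+k=\operatorname{rank}P'$. □

To produce automorphisms, we use one-parameter groups of a special kind. A *dilation* of a hyperbolic form $p$ for $K$ is a group $(g_s)_{s>0}$ such that:

1. $g_s$ acts as $s^j$ on $E_j$, for a decomposition $V=E_0\oplus E_1\oplus E_2$;
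2. $E_0\oplus E_2$ meets $\operatorname{int}K$;
3. $g_s$ preserves $p$ up to scalars.

By continuity, dilations preserve $K$.

**Lemma 4.2** *Let $p_0$ be a hyperbolic form for $K_0$, and let $B$ and $U$ be as in Section 4.1. Suppose $\det U(G_{p_0}(x))\ne0$ for all complex $x$ with $p_0(x)\neq0$. Then every dilation $g_s$ of $p_0$ has a lift in which $\bar g_s=\operatorname{diag}(I,sI)$ for a fixed decomposition of $W$.*

**Proof.** The function $\det U\circ G_{p_0}$ is a constant times a product of integer powers of the irreducible factors of $p_0$. Each factor is preserved by $g_s$ up to a power of $s$. Taking the $E_j$ orthogonal, we have $G_{p_0}(g_sx)=g_s^{-1}G_{p_0}(x)$. So $g_s$ also preserves $\det U$ up to a power of $s$.

The form $p_0$ is even in the $E_1$-variable. Hence $G_{p_0}$ maps an interior point in $E_0\oplus E_2$ to a point $y=y_0+y_2\in\operatorname{int}K_0^*$ with $y_j\in E_j$. Choose coordinates on $W$ with $U(y)=I$. Since $\det U(y_0+s^2y_2)$ is a monomial in $s$, the matrices $U(y_0)$ and $U(y_2)$ are complementary orthogonal projections. They define two blocks, which we label $0$ and $2$.

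Let $h\in E_j$ with $j\in\{0,2\}$. For small $\varepsilon$, apply $g_s$ to $y\pm\varepsilon h\in K_0^*$, rescale, and pass to the limit. This gives $y_j\pm\varepsilon h\in K_0^*$. So $U(y_j)\pm\varepsilon U(h)\succeq0$, and $U(h)$ is supported in the diagonal block $j$.

Let $h\in E_1$, and let $U_{ij}$ be the blocks of $U(h)$. The coefficient of $\tau^2$ in $\ln\det U(g_s(y+\tau h))$ does not depend on $s$. In Frobenius norms, it equals
$$-\tfrac12\left(s^2\|U_{00}\|^2+2\|U_{02}\|^2+s^{-2}\|U_{22}\|^2\right).$$
So $U_{00}=0$ and $U_{22}=0$. Altogether, $U(g_sh)=\bar g_sU(h)\bar g_s$ for all $h$, which is the assertion. □

**Proof of sufficiency in Theorem 4.1.** Let $p$ be a univalent hyperbolic form for $K$. We prove by induction on $n$ that its dilations generate a group transitive on $\operatorname{int}K$. This is clear for $n=1$.

Let $n\ge2$. Splitting faces exist by Theorem 3.1, applied to the square-free part of $p$, and the example after Definition 3.1. By Lemma 4.1, a maximal splitting face $P$ has $\dim(K/P)=1$. Write $t$ for $z$. Then $\Psi_2=B(u,u)/t$, while $\Psi_0+\Psi_1$ is linear and can be absorbed into $x$. With $p_0:=p^P$, Lemma 3.5 gives
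$$K=SC(P,B),\qquad -\ln p(x,u,t)=-\ln p_0\left(x-\frac{B(u,u)}{t}\right)-m\ln t. \tag{5}$$

The form $p_0$ is univalent by Lemma 3.2. So its dilations generate a group transitive on $\operatorname{ri}P$. By Lemmas 3.5(b) and 4.2, each of them lifts to a dilation of $p$.

The groups $h_s$ and $T_vh_sT_v^{-1}$ are also dilations of $p$, and $T_vh_2T_v^{-1}h_2^{-1}=T_{v/2}$. So the group generated by the dilations contains every $T_v$. The maps $T_v$ and $h_s$ carry any interior point to a point $(x,0,1)$ with $x\in\operatorname{ri}P$, and the lifts act transitively on such points. □

By (5), the barrier of every univalent hyperbolic form arises from a weighted version of the recursion in [20, Section 4].

**Remark 4.1** Birationality cannot replace univalence in Theorem 4.1. Take $K_0=\mathbb R^2_+$ and $B(u,u)=(u^2,u^2)$. The computation after (4) shows that $t(x_1t-u^2)(x_2t-u^2)$ is a homaloidal hyperbolic form for $SC(K_0,B)\subset\mathbb R^4$. This cone is bounded by two distinct quadrics. Every homogeneous cone in $\mathbb R^4$ is symmetric and is bounded by at most one.

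## 5 Duality Mapping and Self-Duality

For self-dual cones, birationality is enough. We use the Jordan algebra of a symmetric cone as in [8], with unit $e$ and quadratic representation $Q$. A Jordan frame $c_1,\dots,c_k$ determines leading principal minors $\Delta_1,\dots,\Delta_k=\det$.

**Lemma 5.1** *Let $q$ be a homaloidal hyperbolic form for a symmetric cone $J$. Then there is a Jordan frame such that each irreducible factor of $q$ divides some $\Delta_l$.*

**Proof.** We use induction on the rank $k$ of the algebra; the case $k=1$ is clear. We may take $q$ square-free. It vanishes on $\partial J$, so $q=f\cdot\det$.

By Theorem 3.1, some primitive idempotent $c_k$ has rank one for $q$. It also has rank one for $\det$, so $f$ is constant along $c_k$. The localization of $q$ at $c_k$ is therefore $f\Delta_{k-1}$. By Lemma 3.2, this is a homaloidal hyperbolic form for $J/\mathbb R_+c_k$, which is the symmetric cone of the Peirce $0$-space of $c_k$. Now apply the induction hypothesis. □

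**Theorem 5.1** *A self-dual cone $K$ is symmetric iff some homaloidal form vanishes on $\partial K$.*

**Proof.** On a symmetric cone, the determinant is such a form, since its duality mapping is inversion.

Conversely, let $K=K^*$ and let a homaloidal form $f$ vanish on $\partial K$. We use induction on $n$, and may assume $n\geq2$. By Proposition 2.5, the square-free form $p$ defining the Zariski closure of $\partial K$ is a hyperbolic form for $K$. It divides $f$, so $p^jf$ is homaloidal by Proposition 2.4. Since $j^{-1}G_{p^jf}\to G_p$, Remark 2.1 shows that $p$ is homaloidal.

*Step 1: a normal form.* By Theorem 3.1, there is a unit vector $r\in K$ of rank one. The ray $P:=\mathbb R_+r$ splits $p$. Put $J:=K\cap r^\perp$ and $V_1:=\operatorname{span}J$. Then $T=V_1^\perp$, so we may take $V=\mathbb Rr\oplus W\oplus V_1$ orthogonal. The cone $K/P$ is the dual $J^*$ of $J$ within $V_1$, and $J\subseteq J^*$.

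We have $x=\langle r,\cdot\rangle\ge0$ on $K$, so $\Psi(u,z)\ge0$ for $z\in\operatorname{int}J^*$. For $z\in\operatorname{int}J$, the point $(0,0,z)$ lies in $K$, so $\Psi(0,z)=0$. Hence $\Psi_0$ and $\Psi_1$ vanish on an open set, and therefore identically. Thus
$$p(x,u,z)=q(z)\left(x-\tfrac12\langle M(z)u,u\rangle\right),$$
where $q=p_P$, and $M$ is a symmetric rational matrix that is regular wherever $q\ne0$.

It follows that $(0,0,z)\in K$ for all $z\in\operatorname{int}J^*$, so $J=J^*$. The form $q$ is homaloidal, so $J$ is symmetric by induction. Give $V_1$ the corresponding Jordan structure, with the unit scaled on each simple ideal so that the inner product is the trace form. If $W=0$, then $K=\mathbb R_+\oplus J$ and we are done.

Otherwise, $M\succ0$ on $\operatorname{int}J$. Put $N:=M^{-1}$, fix $0\ne v\in W$, and let
$$g(z):=\tfrac12\langle N(z)v,v\rangle=-\min_u\left(\tfrac12\langle M(z)u,u\rangle+\langle u,v\rangle\right).$$
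Since $K$ is convex, $g$ is concave on $\operatorname{int}J$. It is positive and homogeneous of degree one, and hence monotone in the order of $J$.

For $z\in V_1+i\operatorname{int}J$ and real $u\neq0$, hyperbolicity gives $\operatorname{Im}\langle M(z)u,u\rangle\le0$. The inequality is strict by the open mapping theorem. So
$$\operatorname{Im}N(z)\succ0\quad\text{on }V_1+i\operatorname{int}J. \tag{6}$$

For $y\in\operatorname{int}J$, we have $(1,v,y)\in K$ iff $\frac12\langle M(y)v,v\rangle\le1$. We have $(1,v,y)\in K^*$ iff $g\le\langle y,\cdot\rangle$ on $\operatorname{int}J$. Self-duality and homogeneity in $v$ therefore give
$$\tfrac12\langle M(y)v,v\rangle=\sup_{z'\in\operatorname{int}J}\frac{g(z')}{\langle y,z'\rangle}. \tag{7}$$

*Step 2: $\nabla g(z)$ spans an extreme ray of $J$ for every $z\in\operatorname{int}J$.* Let $u:=-N(z)v$. The boundary point $(\frac12\langle M(z)u,u\rangle,u,z)$ has multiplicity one, and its normal is $r':=(1,v,\nabla g(z))$. So $r'$ spans an exposed ray of $K^*=K$.

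Let $L$ be the smallest face containing $r+r'$. By Lemma 3.1(d), $\operatorname{rank}L=\operatorname{rank}r'+1$. Thus $r'$ has multiplicity one for $p^L$, where $p^K:=p$. By Lemma 3.4, no face lies strictly between $P$ and $L$. By Lemma 3.2(b), $\pi(L)$ is an extreme ray of $J$, and it contains $\nabla g(z)\neq0$.

*Step 3: an inversion formula.* We claim that
$$N(z)=M(z^{-1}). \tag{8}$$
Let $z\in\operatorname{int}J$. For $z'\in\operatorname{int}J$ we have $\langle z^{-1},z'\rangle z-z'\in J$. So the supremum in (7), with $y=z^{-1}$, is at most $g(z)$.

By Step 2, $Q(z^{1/2})\nabla g(z)$ is a multiple of a primitive idempotent $c$. Put $h:=Q(z^{1/2})(e-c)\in J$, so that $\langle\nabla g(z),h\rangle=0$. On $s>-1$, the rational function $g(z+sh)$ is concave and nondecreasing, with derivative zero at $0$. It is therefore constant. As $s\downarrow-1$, we have $\langle z^{-1},z+sh\rangle\to\operatorname{tr}c=1$. So the supremum equals $g(z)$, which proves (8).

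*Step 4: $N$ is linear.* Take the Jordan frame that Lemma 5.1 provides for $q$.

On the line $e+sc_l$, the matrix $M$ is regular for $s\ne-1$. By (8), so is $N$. By monotonicity, $N$ stays bounded as $s\downarrow-1$. So $g(e+sc_l)$ is a polynomial that is positive and concave for $s>-1$. It is therefore affine.

Next, let $i<j$, and let $w$ belong to the Peirce space of $c_i$ and $c_j$, with $w^2=c_i+c_j$. Restrict $M$ and $N$ to the points
$$ac_i+bc_j+\tau w+(e-c_i-c_j),\qquad\text{and put }\delta:=ab-\tau^2 .$$
Here each $\Delta_l$ equals $1$, $a$ or $\delta$, so $M(a,b,\tau)$ is regular where $a\delta\ne0$. Inversion acts by $(a,b,\tau)\mapsto(b,a,-\tau)/\delta$. By (8), $N$ is regular where $b\delta\neq0$. By monotonicity, $N$ is bounded on bounded subsets of $\{a>0,\ \delta>0\}$, so it has no pole along $\delta=0$. Hence $N$ is a polynomial in $a,\tau,b,b^{-1}$.

By concavity and positivity, $N$ is affine in $a$. By (6) and (1), it involves only the powers $b,1,b^{-1}$ of $b$. The asymptotic slope of a concave function in a recession direction does not depend on the base point. Therefore
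$$N(a,b,\tau)=aN_i+bN_j+S(\tau)-R(\tau)/b,$$
with constant $N_i,N_j$, polynomial $S,R$, and $R\succeq0$.

By (8), $M(a,b,\tau)=N(b/\delta,a/\delta,-\tau/\delta)$. Evaluate the identity $(aM)(bN)=ab\,I$ at $a=b=0$, $\tau=\pm1$. It gives $R(\pm1)^2=0$. These matrices are real and symmetric, so $R(\pm1)=0$.

Taking $a$ large shows that $S-R/b$ is concave in $\tau$ for every $b>0$. So $R$ is convex. It thus vanishes on $[-1,1]$, and hence identically. Now $S$ is a concave polynomial, and positivity of $N$ at $a=b=|\tau|+1$ gives $S(\tau)\succeq-(|\tau|+1)(N_i+N_j)$. So $S$ is affine, and $g(e+\tau w)$ is affine.

The vectors $c_l$ and $w$ span $V_1$, and $g''(e)$ is negative semidefinite. Hence $g''(e)=0$. For any $h\in V_1$, write $g(h+se)$ in the form (1), using (6). Then
$$g(e+\varepsilon h)=\alpha+\beta\varepsilon-\varepsilon^2\sum_j\rho_j+O(\varepsilon^3).$$
So every $\rho_j$ is zero, and $g$ is affine on every line through $e$. Thus $g$ is linear. Since $v$ was arbitrary, so is $N$.

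*Step 5: automorphisms.* By (8), $N(z)N(z^{-1})=I$. At $z=e$ this gives $N(e)=I$, and expanding to second order gives $N(h^2)=N(h)^2$. So $N$ is a Jordan homomorphism, and $N(Q(a)z)=N(a)N(z)N(a)$.

The interior of $K$ is given by $z\in\operatorname{int}J$ and $x>\frac12\langle N(z)^{-1}u,u\rangle$. It is preserved by the maps
$$
\begin{aligned}
(x,u,z)&\mapsto\big(x+\langle u,v\rangle+\tfrac12\langle N(z)v,v\rangle,\ u+N(z)v,\ z\big), && v\in W,\\
(x,u,z)&\mapsto(s^2x,\ su,\ z), && s>0,\\
(x,u,z)&\mapsto(x,\ N(a)u,\ Q(a)z), && a\in\operatorname{int}J.
\end{aligned}
$$
Together, they carry any interior point to $(1,0,e)$. So $K$ is homogeneous, and hence symmetric. □

**Corollary 5.1** *Let $K=K^*$, and let $p$ be a form that is positive on $\operatorname{int}K$ and vanishes on $\partial K$. If the duality mapping of $-c\ln p$ is an involution of $\operatorname{int}K$ for some $c>0$, then $K$ is symmetric.*

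**Proof.** A rational involution is birational. □

In particular, the second question of Truong and Tunçel has a positive answer whenever some negative power of the characteristic function of $K$ is a polynomial. We do not know the answer for general self-dual cones. We also do not know whether the condition $\Omega(p)=\{p\neq0\}$ alone can replace univalence in Theorem 4.1.

## APPENDIX

We prove Proposition 2.5 by standard methods of twisted de Rham cohomology. Let $n\ge2$, and let the homaloidal form $p$ vanish on $\partial K$. Squaring it, we may assume that $p\ge0$. Let $d:=\deg p$. For $\lambda>0$, the function
$$I(y):=\int_Kp(x)^\lambda \exp(-\langle x,y\rangle)\,dx$$
is holomorphic on the tube $\operatorname{int}K^*+iV$.

*Step 1: for some $\lambda$, the form $dI/I$ is rational.* For generic $y$, consider the smooth affine variety
$$Y:=\{x\in V_{\mathbb C}:\langle x,y\rangle=1,\ p(x)\ne0\}.$$
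Compactify it by a log resolution of the projective hypersurface $\{p=0\}$. Since $y$ is generic, the boundary has normal crossings, and $p/\langle\cdot,y\rangle^d$ has nonzero order along each boundary component.

For irrational $\lambda$, the local system of $p^\lambda$ thus has nontrivial monodromy around each component. Its cohomology then equals its compactly supported cohomology. As $Y$ is affine, this cohomology is concentrated in degree $n-1$ (see [6]). By Proposition 2.4, it has dimension one. By Deligne's comparison theorem [3], it is computed by algebraic differential forms.

Let $\sigma$ be the volume form on $\{\langle x,y\rangle=1\}$ given by $dx=d\langle x,y\rangle\wedge\sigma$. For each $j$, the classes of $\sigma$ and $x_j\sigma$ are linearly dependent. So there are $(a,b)\ne0$, an integer $k\geq0$, and a polynomial vector field $\xi$ with $\langle\xi,y\rangle=0$, such that
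$$(a+bx_j)\,p^\lambda=\operatorname{div}\left(p^{\lambda-k}\xi\right)\quad\text{on }Y. \tag{9}$$
Equivalently, for some polynomial $\theta$,
$$(a+bx_j)p^{k+1}=p\operatorname{div}\xi+(\lambda-k)\langle\nabla p,\xi\rangle+(\langle x,y\rangle-1)\theta .$$

Fix $k$ and bounds on the degrees of $\xi$ and $\theta$. These conditions then form a homogeneous linear system in $(a,b,\xi,\theta)$, with coefficients polynomial in $(y,\lambda)$. There are countably many choices of $k$ and the bounds. For one of them, a solution with $(a,b)\ne0$ exists on a set of real $(y,\lambda)$ of positive measure. Hence such a solution exists over the field $\mathbb R(y,\lambda)$, and we may take it to be polynomial in $(y,\lambda)$.

Now fix $\lambda$ so large that, for every $j$, we have $\lambda>k+1$ and $(a,b)$ is not identically zero in $y$. The field $p^{\lambda-k}\xi$ on $K$, extended by zero, is $C^1$. For $y\in\operatorname{int}K^*$, integrate (9) over the compact section $K\cap\{\langle x,y\rangle=1\}$. The right side contributes zero, and homogeneity gives
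$$(d\lambda+n)\,aI=b\,\partial_jI.$$
Since $I>0$ on $\operatorname{int}K^*$, we have $b\not\equiv0$. So $\partial_jI/I$ is rational.

*Step 2: hyperbolicity.* The cone $K$ is the closure of a union of components of $\{p\ne0\}$, so $K$ and $K^*$ are semialgebraic. The Zariski closure of $\partial K^*$ is therefore a hypersurface. Let the real form $h$ define one of its irreducible components, and suppose that $h$ has a zero in the tube.

Near a generic such zero, $I=h^lI_1$ with $l\ge0$ and $I_1$ holomorphic and nonvanishing. So the closed rational form $dI/I-l\,dh/h$ has no pole along $\{h=0\}$. It is then regular at some $y_0\in\partial K^*$, and integrating it shows that $I$ is bounded on $\operatorname{int}K^*$ near $y_0$. By Fatou's lemma, the integral defining $I(y_0)$ is finite.

On the other hand, choose $0\ne r\in K$ with $\langle r,y_0\rangle=0$. Then $\int_0^\infty p(x+sr)^\lambda\,ds=\infty$ whenever $p(x)\ne0$. So $I(y_0)=\infty$ by Fubini's theorem, a contradiction.

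Thus the product of these forms $h$ has no zeros in the tube, and it vanishes on $\partial K^*$. By Proposition 2.1(a), it is, up to sign, a hyperbolic form for $K^*$. □
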